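\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ELL}{\operatorname{ELL}}
\newcommand{\oz}{\overline{z}}

\title{Sharp oracle complexity of randomly perturbed KKT systems for
smooth convex problems with affine conic constraints}
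\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a first-order method can solve the randomly perturbed KKT system
of a convex problem whose objective has a Lipschitz gradient and whose constraint
mappings are affine. The constraint set may be the Ky Fan $k$-norm cone or any other
closed convex set. Suppose that the canonical perturbation $\delta\in\R^d$ has a density
bounded by $\sigma^{-d}$. For every $s>2$ we give a randomized method, in exact arithmetic,
that reaches KKT residual $\varepsilon$ whenever $\delta$ and some KKT point of the
perturbed problem have norm at most $R$. The expected number of gradients and projections
that it uses on this event is at most
\[
  s\,\frac{\ln(R/\varepsilon)}{\ln\ln(R/\varepsilon)}+{\rm poly}_s\big(d,\ln(R/\sigma)\big).
\]
No second-order condition, constraint qualification or semismoothness is assumed, and the
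leading term contains neither the dimension nor a condition number. For this class of
problems no method achieves a constant $s<2$. Both statements follow from the corresponding
ones for equations defined by firmly nonexpansive mappings.

\bigskip\noindent
{\bf AMS Subject Classifications (2020): 90C31, 90C25, 90C60, 47H05}
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec1}

Let $\mathbb{X}=\R\times\R^{m\times n}$ with $m\le n$, and let $K\subset\mathbb{X}$ be the
epigraph of the Ky Fan $k$-norm, the sum of the $k$ largest singular values.
Liu and Pan \cite{LP} studied the problem
\begin{equation}\label{MCP}
  \min_{\mathcal{X}\in\mathbb{X}}\big\{f(\mathcal{X}):\ h(\mathcal{X})=0,\ G(\mathcal{X})\in K\big\}.
\end{equation}
Our subject is the case in which $f$ is convex with a Lipschitz gradient and $h,G$ are affine.
The model instance, obtained with $k=m$, is nuclear norm regularized least squares,
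\begin{equation}\label{NLS}
  \min_{X\in\R^{m\times n}}\Big\{\tfrac12\|\mathcal{B}(X)-b\|^2+\rho\|X\|_*:\ \mathcal{C}(X)=c\Big\},
\end{equation}
where $\mathcal{B}$ and $\mathcal{C}$ are linear. We shall use nothing about $K$ except that one
can project onto it. So let $\cA$ be a linear mapping between Euclidean spaces, let $Q$ be any
nonempty closed convex set, and consider the canonically perturbed problem
\begin{equation}\label{PP}
  \min_x\big\{f(x)-\ip{\delta_f}{x}:\ \cA x\in\delta_Q+Q\big\},\qquad \delta=(\delta_f,\delta_Q)\in\R^d .
\end{equation}
For \eqref{MCP}, $\cA$ is the linear part of $(h,G)$ and $Q=(\{0\}\times K)-(h(0),G(0))$.
We normalize so that $\nabla f$ is $1$-Lipschitz and $\|\cA\|\le1$. The KKT system of \eqref{PP} is
\begin{equation}\label{KKT}
  \Psi(\delta,x,y):=\begin{pmatrix}\nabla f(x)+\cA^*y-\delta_f\\
  \cA x-\delta_Q-\Pi_Q(\cA x-\delta_Q+y)\end{pmatrix}=0 .
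\end{equation}

For \eqref{MCP} with $C^2$ data, convex or not, it is proved in \cite{LP} that the second-order
sufficient condition and the strict Robinson constraint qualification make the solution mapping
of the perturbed KKT system locally upper Lipschitz. The purpose is to obtain an error bound, and
from it a convergence rate for first-order methods. We ask for the best rate that such a method
can have when $\delta$ is typical. Here a \emph{call} is one evaluation of $\nabla f$ and one of
$\Pi_Q$; the mapping $\cA$ is known, and linear algebra is not counted.

\medskip

The main contribution of this paper is the answer, with its sharp constant. Let $\delta$ be random
with a density bounded by $\sigma^{-d}$, and count calls on the event that $\delta$ and some KKT point
have norm at most $R$. For every $s>2$, a randomized method reaches $\|\Psi\|\le\varepsilon$ with
\begin{equation}\label{headline}
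  s\,\frac{\ln(R/\varepsilon)}{\ln\ln(R/\varepsilon)}+C_s\Big(d\ln\frac{eR}{\sigma}\Big)^{C_s}
\end{equation}
calls in expectation, and no method does so on the whole class with $s<2$
(Theorem \ref{thm-KKT}). Thus the optimal rate is superlinear, and its leading term is the same in
all dimensions. As $\sigma$ enters through its logarithm, an exponentially small perturbation
suffices. The underlying result (Theorem \ref{thm-main}) concerns the equation $F(z)=\delta$ for an
arbitrary firmly nonexpansive $F$. As usual in smoothed analysis \cite{ST}, it is the perturbed
problem that is solved. The arithmetic is exact and $C_s$ is large, so this is a complexity theorem
and not a proposal for a solver.

\medskip

The theorem of \cite{LP} was extended to a characterization for $C^2$-cone reducible sets by Ding, Sun
and Zhang \cite{DSZ}. Error bounds and strict complementarity lead to local linear rates for splitting
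methods \cite{HSZ,DLY,Jiang}. For random data, bounds of the form
${\rm poly}\cdot\ln(1/\varepsilon)$ are known for matrix games \cite{AS} and linear programs
\cite{Xiong}. Cutting plane methods also have a linear rate in every fixed dimension \cite{NY,HKS},
and in the worst case a deterministic method cannot do better, even for scalar contractions \cite{SW}.
The faster rates that we know of rest on additional regularity: semismoothness or
semidifferentiability \cite{QS,TP}, strong convexity together with control of the variation of the
Hessian \cite{RN}, or a prior supported on smooth functions \cite{NRW}. The rates in \cite{RN} have the
form $(C/i)^{i/2}$ after $i$ steps, which corresponds to $s=2$ in \eqref{headline}. Differentiability
almost everywhere \cite{Mignot} holds in our generality, but it carries no rate. To our knowledge,
no uniform bound $o(\ln(1/\varepsilon))$ was known for the class \eqref{PP}.

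\medskip

In place of the derivative at the solution, which is computed in \cite{LP}, we use averages of the
Jacobian on all scales. Their symmetric parts form a positive definite martingale whose total squared
relative variation is controlled by a log-determinant. With $L=\ln(R/\varepsilon)$, the equation is
therefore affine up to a relative error of about $L^{-1/2}$ on most scales, and there one call gains
that factor. Square summability over scales is the idea of quantitative differentiation
\cite{Dor,HN}. We also borrow Kakutani's square root martingale \cite{Kak}, the log-determinant
potential of quasi-Newton theory \cite{RN}, an $L^1$ form of Korn's inequality in the spirit of
\cite{Kohn}, and Shamanskii's reuse of a Jacobian \cite{Sham}. The versions that we need are proved below.

\medskip

We end the introduction with the notation.
\begin{itemize}
\item $\B$ is the closed Euclidean unit ball, $e_1,\ldots,e_d$ is the standard basis, $\vol$ is
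  Lebesgue measure, and $\ln_+=\max\{\ln,0\}$. The projection onto $Q$ and its normal cone are
  $\Pi_Q$ and $\mathcal{N}_Q$.
\item For a $d\times d$ matrix $M$, $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms, and
  $\sym M=(M+M^{\mathbb{T}})/2$. For $S\succ0$ we put $\|v\|_S=\|S^{1/2}v\|$.
\item $DF$ is the Jacobian of a Lipschitz mapping $F$, which exists almost everywhere.
\end{itemize}

%=====================================================================
\section{Preliminaries}\label{sec2}

A mapping $F:\R^d\to\R^d$ is \emph{firmly nonexpansive} if
\begin{equation}\label{firm}
  \|F(z)-F(z')\|^2\le\ip{F(z)-F(z')}{z-z'}\qquad\forall z,z'\in\R^d .
\end{equation}
Such a mapping is monotone and $1$-Lipschitz. Examples are $1$-Lipschitz gradients of convex functions
(the Baillon--Haddad theorem) and the mappings $I-(I+\mathcal{T})^{-1}$ with $\mathcal{T}$ maximal
monotone \cite{BC}.

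\begin{definition}\label{def-N}
Let $0<\sigma\le R$ and $\varepsilon>0$. A method is a randomized algorithm in exact real arithmetic
that knows $d,R,\sigma,\varepsilon,\delta$ and has access to $F$ only through evaluations (calls).
It is admissible if, for every firmly nonexpansive $F$ and every $\delta\in F(R\B)$, it almost surely
returns $z$ with $\|F(z)-\delta\|\le\varepsilon$. We put
\[
  {\rm comp}_{d,R,\sigma}(\varepsilon):=\inf\,\sup\,
  \E\big[(\text{number of calls})\cdot\mathbf{1}_{\{\delta\in F(R\B)\}}\big].
\]
The infimum is over admissible methods, and the supremum is over firmly nonexpansive $F$ and over laws
of $\delta$ with density at most $\sigma^{-d}$.
\end{definition}

The first lemma brings \eqref{KKT} to this form. It uses the normal map of the primal-dual splitting of
Condat and V\~u \cite{Condat,Vu}.

\begin{lemma}\label{lem-red}
For problem \eqref{PP} there are a firmly nonexpansive $F:\R^d\to\R^d$, a $1$-Lipschitz
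$W:\R^d\to\R^d$, and a linear bijection $\Lambda$ that depends only on $\cA$ and has
$\|\Lambda^{-1}\|\le3$, all independent of $\delta$, such that one call yields $F(z)$ and $W(z)$, and
\begin{itemize}
\item[(i)] $\|\Psi(\delta,W(z))\|\le3\|F(z)-\Lambda\delta\|$ for all $z$ and $\delta$;
\item[(ii)] every KKT point $w$ of \eqref{PP} equals $W(z)$ for some $z$ with $F(z)=\Lambda\delta$ and
  $\|z\|\le3\|w\|+\|\delta\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M(x,y)=(2x-\cA^*y,\,2y-\cA x)$, so that $I\preceq M\preceq3I$. Given $z$, put
\[
  u=(u_1,u_2)=M^{1/2}z,\qquad v=u_2+\cA u_1,\qquad x=\tfrac12u_1,\qquad y=\tfrac12\big(v-\Pi_Q(v)\big),
\]
\[
  W(z)=w=(x,y),\qquad p=(\cA^*y,\,\Pi_Q(v)-\cA x),\qquad g=(\nabla f(x),0).
\]
Then $u=Mw+p$ and $y\in\mathcal{N}_Q(\Pi_Q(v))$. Define $F(z)=\frac34M^{-1/2}(p+g)$ and
$\Lambda\delta=\frac34M^{-1/2}(\delta_f,-\delta_Q)$; then $\|\Lambda^{-1}\|\le4/\sqrt3<3$.

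Let $\Delta$ denote the difference between the values at two points. Monotonicity of $\mathcal{N}_Q$
gives $\ip{\Delta p}{\Delta w}\ge0$. Hence
$\|\Delta w\|_M^2\le\ip{\Delta u}{\Delta w}\le\|\Delta z\|\,\|\Delta w\|_M$, and $W$ is $1$-Lipschitz.
The Baillon--Haddad theorem gives $\ip{\Delta g}{\Delta w}\ge\|\Delta g\|^2\ge\|\Delta g\|_{M^{-1}}^2$.
Therefore
\[
  \ip{\Delta p+\Delta g}{M^{-1}\Delta u}
  \ge\|\Delta g\|_{M^{-1}}^2+\|\Delta p\|_{M^{-1}}^2+\ip{\Delta g}{M^{-1}\Delta p}
  \ge\tfrac34\|\Delta p+\Delta g\|_{M^{-1}}^2,
\]
which is \eqref{firm}. By construction $\Psi(\Lambda^{-1}F(z),W(z))=0$. Since $I-\Pi_Q$ is nonexpansive,
$\Psi$ is $1$-Lipschitz in $\delta$, and (i) follows. For (ii), given the KKT point $w=(x,y)$, take
$u=(2x,\,2y-\cA x-\delta_Q)$. Then $v=\cA x-\delta_Q+2y$ and $\Pi_Q(v)=\cA x-\delta_Q$, so
$z=M^{-1/2}u$ has the required properties.
\end{proof}

From now on $F$ is firmly nonexpansive and $H:=F-\delta$. Let $\ELL(z,\rho,\eta)$ be the central cut
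ellipsoid method (bisection if $d=1$) started from $z+2\rho\B$. At a center $c$ it returns $c$ if
$\|H(c)\|\le\eta$, and otherwise keeps the half-space $\{z':\ip{H(c)}{z'-c}\le0\}$. It is allowed at most
\begin{equation}\label{ellcost}
  1+2d(d+1)\ln_+(2\rho/\eta)
\end{equation}
calls, after which it reports failure. The next lemma is standard; compare \cite{HKS}.

\begin{lemma}\label{lem-ell}
If $H$ has a zero $\oz\in z+\rho\B$, then $\ELL(z,\rho,\eta)$ does not fail.
\end{lemma}
\begin{proof}
If $\rho\le\eta$, the first center is returned. Otherwise the initial ball contains $\oz+\eta\B$.
When $\|H(c)\|>\eta\ge\|v\|$, \eqref{firm} gives
$\ip{H(c)}{\oz+v-c}\le-\|H(c)\|^2+\eta\|H(c)\|<0$, so every ellipsoid contains $\oz+\eta\B$.
Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ \cite{GLS}. Hence there are at most
$2d(d+1)\ln(2\rho/\eta)$ cuts.
\end{proof}

Finally we need the upper Lipschitz property for most $\delta$. A crude constant is enough, because only
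its logarithm will matter.

\begin{lemma}\label{lem-eb}
Let $0<\tau<1$. There is a set of measure at most $2\cdot36^d\sqrt\tau$ such that, if $\delta$ is
outside it and $F(\oz)=\delta$ with $\oz\in\B$, then
\begin{equation}\label{EB}
  \|H(z)\|\ge\tau\min\{1,\|z-\oz\|\}\qquad\forall z\in\R^d .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu(E)=\vol(F^{-1}(E)\cap3\B)$, a measure of mass at most $6^d$. We exclude those $\delta$ that are
the center of an open ball $E$ with $\mu(E)>2^{-d-1}\tau^{-1/2}\vol(E)$. By the Hardy--Littlewood maximal
inequality with constant $3^d$ \cite[Theorem 7.4]{Rudin}, they have measure at most
$3^d\,2^{d+1}\sqrt\tau\,6^d$.

Suppose that $\ip{H(z)}{z-\oz}<\tau r^2$ for some $z$ with $r=\|z-\oz\|\in(0,1]$. For $z'$ on the segment
$[\oz,z]$, \eqref{firm} and monotonicity give
$\|H(z')\|^2\le\ip{H(z')}{z'-\oz}\le\ip{H(z)}{z'-\oz}<\tau r^2$. More than $1/(2\sqrt\tau)$ disjoint
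open balls of radius $\sqrt\tau r$ can be centered on this segment. They lie in $3\B$, and $F$ maps them
into the open ball of radius $2\sqrt\tau r$ about $\delta$. So $\delta$ is excluded.

For every other $\delta$ we thus have $\ip{H(z)}{z-\oz}\ge\tau\|z-\oz\|^2$ on $\oz+\B$. As
$\ip{H(\oz+tv)}{v}$ is nondecreasing in $t$, this implies \eqref{EB}.
\end{proof}

%=====================================================================
\section{Main results}\label{sec3}

We describe the method for $R=1$ and $\varepsilon=e^{-L}$ with $L\ge3$. Its parameters are a contraction
factor $\theta\in(0,\frac12]$ and an integer
\begin{equation}\label{nu}
  \nu\ge c_0\big(d+\ln L+\ln(1/\theta)\big),
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Put
\[
  \tau=e^{-\nu},\qquad T=\nu^4,\qquad N=\Big\lceil\frac{L}{T\ln(1/\theta)}\Big\rceil,\qquad
  r_j=(\tau^{14}\theta^T)^j .
\]
Start with $z_0=\ELL(0,1,\tau^8)$. Phase $j\in\{0,\ldots,N-1\}$ receives $z_j$ with
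$\|H(z_j)\|\le\tau^8r_j$, uses the radii $t_i=\theta^i\tau^6r_j$, and consists of four steps.
All random draws are uniform and use fresh randomness.

\begin{description}
\item[Step 1 (metric).] Set $P=I$ and repeat the following $\nu$ times. Draw $y\in z_j+\tau^4r_j\B$. With
\[
  q(e)=t_0^{-1}\big\langle H(y+t_0P^{-1/2}e)-H(y),\,P^{-1/2}e\big\rangle,
\]
form the symmetric matrix $E$ with $E_{ab}=\frac14\big(q(e_a+e_b)-q(e_a-e_b)\big)$ for $a\le b$.
Replace $P$ by $P^{1/2}\big(E+\frac1{32d}I\big)P^{1/2}$.

\item[Step 2 (Jacobian).] Draw $y\in z_j+t_0P^{-1/2}\B$. With $v_a=\frac{t_0}{2d}P^{-1/2}e_a$, define the
matrix $J$ by $Jv_a=H(y+v_a)-H(y)$ for $a=1,\ldots,d$.

\item[Step 3 (chord steps).] Set $\zeta_0=z_j$. For $i=0,\ldots,T-1$, draw
$y\in\zeta_i+t_iP^{-1/2}\B$ and set $\zeta_{i+1}=y-J^{-1}H(y)$.

\item[Step 4 (safeguard).] Let $z$ be whichever of $z_j,\zeta_T$ has the smaller residual $\|H\|$. Set
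$z_{j+1}=\ELL(z,\|H(z)\|/\tau,\tau^8r_{j+1})$.
\end{description}
If some $P$ is not positive definite or $J$ is singular, go to Step 4 with $z=z_j$. The output is $z_N$,
unless a run of $\ELL$ fails, in which case the method returns $\ELL(0,1,e^{-L})$.

\medskip

The first proposition gives the cost of this method. Its proof is in Appendix A.

\begin{proposition}\label{prop-upper}
Let $F$ be firmly nonexpansive and let \eqref{nu} hold. For every $\delta\in F(\B)$ the method returns
$z$ with $\|F(z)-\delta\|\le e^{-L}$ after at most $3\nu^7L$ calls. Moreover, there is a set
$\mathcal{E}$ with $\vol(\mathcal{E})\le e^{-\nu/4}$ such that for every
$\delta\in F(\B)\setminus\mathcal{E}$ the solution is unique, the output is within $e^{-L}$ of it, and the
expected number of calls is at most
\begin{equation}\label{tradeoff}
  \Big(1+\frac8\nu\Big)\frac{L}{\ln(1/\theta)}+\frac{4\nu^{58}}{\theta^2}.
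\end{equation}
\end{proposition}

The second proposition is a lower bound in one variable. Its proof is in Appendix B. Let $\mathcal{S}$ be
the set of $\varphi\in C^2(\R)$ with $\frac14\le\varphi''\le\frac34$, $\varphi'(0)=0$ and
$\varphi'(1)=\frac12$.

\begin{proposition}\label{prop-lower}
Let $0<s<2$ and $\eta>0$, and let $L$ be sufficiently large in terms of $s$ and $\eta$. Let $\delta$ be
uniform on $[0,\frac12]$. Consider any randomized algorithm that knows $\delta$, makes at most $sL/\ln L$
queries, receives $\varphi,\varphi',\varphi''$ at each query point, and outputs $z$. Then there is
$\varphi\in\mathcal{S}$ for which $\PP\big(|\varphi'(z)-\delta|\le e^{-L}\big)\le\eta$.
\end{proposition}

Together they determine the complexity.

\begin{theorem}\label{thm-main}
Let $0<\sigma\le R$, $D=d\ln(eR/\sigma)$ and $L=\ln(R/\varepsilon)\ge3$.
\begin{itemize}
\item[{\bf(a)}] For every $s>2$ there is a constant $C_s$, depending only on $s$, such that
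\[
  {\rm comp}_{d,R,\sigma}(\varepsilon)\le s\,\frac{L}{\ln L}+C_sD^{C_s}.
\]
For $\delta\in F(R\B)$ outside a set of probability at most $L^{-2}$, the solution is unique and the
method that gives this bound returns a point within $\varepsilon$ of it.
\item[{\bf(b)}] For all fixed $d$, $R$ and $\sigma\le R/(2\sqrt d)$,
\[
  {\rm comp}_{d,R,\sigma}(\varepsilon)=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}
  \qquad\text{as }\varepsilon\downarrow0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Replace $F$ by $F(R\,\cdot)/R$ and $\delta$ by $\delta/R$. Then $R=1$ and the density of $\delta$
is at most $e^D$. Fix $s'\in(2,s)$ and take
\[
  \theta=\min\{\tfrac12,L^{-1/s'}\},\qquad\nu=\lceil c_0(D+2\ln L)\rceil ,
\]
which satisfy \eqref{nu}. The set $\mathcal{E}$ of Proposition \ref{prop-upper} has probability at most
$e^{D-\nu/4}\le e^{-\nu/8}\le L^{-2}$, and it contributes at most $3\nu^7Le^{-\nu/8}\le1$ to the
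expectation. By \eqref{tradeoff}, the expectation is at most
\[
  \Big(1+\frac8{\ln L}\Big)\frac{s'L}{\ln L}+16\,\nu^{58}L^{2/s'}+1 .
\]
Choose $2/s'<a<a'<1$. Since $\nu\le4c_0D\ln L$, Young's inequality gives
\[
  \nu^{58}L^{2/s'}\le CD^{58}L^a\le C\big(L^{a'}+D^{58a'/(a'-a)}\big)
\]
with $C$ depending only on $s'$ and $a$. As $s'<s$ and $D\ge1$, the bound follows.

\medskip\noindent
{\bf(b)} The upper bound is (a). For the lower bound let $\rho=R/\sqrt d$. For $\varphi\in\mathcal{S}$
the mapping
\[
  F(z)=\big(\rho\,\varphi'(z_1/\rho),\ z_2/2,\ \ldots,\ z_d/2\big)
\]
is firmly nonexpansive. Let $\delta$ be uniform on $[0,\rho/2]^d$. Its density is at most $\sigma^{-d}$,
and the solution lies in $[0,\rho]^d\subset R\B$. An admissible method solves
$\varphi'(t)=\delta_1/\rho$ to residual $\varepsilon/\rho$, with $\delta_2,\ldots,\delta_d$ serving as
internal randomness. Let $s<2$, $\eta>0$ and $L'=\ln(\rho/\varepsilon)$. Apply
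Proposition \ref{prop-lower} to the method stopped after $sL'/\ln L'$ calls. For small $\varepsilon$ we
get a $\varphi$ on which it needs more calls than that with probability at least $1-\eta$.
Let $s\uparrow2$ and $\eta\downarrow0$.
\end{proof}

\begin{theorem}\label{thm-KKT}
Let $D$ and $L\ge3$ be as in Theorem \ref{thm-main}.
\begin{itemize}
\item[{\bf(a)}] For every $s>2$ there are a constant $C_s$ and a randomized method with the following
property. Let $f$ be convex with $1$-Lipschitz gradient, let $\|\cA\|\le1$, let $Q$ be nonempty, closed
and convex, and let $\delta$ have a density bounded by $\sigma^{-d}$. Let $\Omega$ be the event that
$\|\delta\|\le R$ and \eqref{PP} has a KKT point of norm at most $R$. On $\Omega$ the method returns $w$
with $\|\Psi(\delta,w)\|\le\varepsilon$, and
\[
  \E\big[(\text{number of calls})\cdot\mathbf{1}_\Omega\big]\le s\,\frac L{\ln L}+C_sD^{C_s}.
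\]
Except on a part of $\Omega$ of probability at most $L^{-2}$, the KKT point is unique and $w$ is within
$\varepsilon$ of it.
\item[{\bf(b)}] Statement (a) is false for every $s<2$, even for problem \eqref{MCP} with fixed $m,n,k$ and
a strongly convex $C^2$ objective.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Take $F,W,\Lambda$ from Lemma \ref{lem-red}. The density of $\Lambda\delta$ is at most
$(\sigma/3)^{-d}$, and $\Lambda\delta\in F(4R\B)$ on $\Omega$. Apply Theorem \ref{thm-main}(a) with
$(4R,\sigma/3,\varepsilon/3)$ and a constant in $(2,s)$, and return $W(z)$. This increases $L$ by
$\ln12$ and multiplies $D$ by at most $4$. All assertions now follow from Lemma \ref{lem-red}.

\medskip\noindent
{\bf(b)} Take $f(t,X)=\varphi(t)+\frac14\|X\|_F^2$ with $\varphi\in\mathcal{S}$, $G(t,X)=(1,X)$, no
equality constraint, and $\delta$ uniform on $[0,\frac12]^d$. The perturbed problem separates in $t$ and
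$X$. The optimal $t$ lies in $[0,1]$. The problem in $X$ does not involve $\varphi$, and its feasible set
is a Ky Fan ball of radius between $\frac12$ and $1$. So a KKT point exists and is bounded in terms of
$m,n$, and $\Omega$ is certain for a suitable constant $R$. The first coordinate of $\Psi$ is
$\varphi'(t)-\delta_1$. We conclude from Proposition \ref{prop-lower} as in Theorem \ref{thm-main}(b).
\end{proof}

\begin{remark}
{\bf(a)} The choice $\theta=e^{-2}$ in the proof of Theorem \ref{thm-main}(a) gives the bound
$\ln(R/\varepsilon)+CD^{58}$ with an absolute constant $C$. Compared with \eqref{ellcost}, the dimension
has moved from a factor of $\ln(1/\varepsilon)$ to an additive term. We have not tried to optimize the
exponent.

\medskip\noindent
{\bf(b)} If $\mathcal{T}$ is maximal monotone and $F=I-(I+\mathcal{T})^{-1}$, then
$\delta\in\mathcal{T}(w)$ if and only if $F(w+\delta)=\delta$. So Theorem \ref{thm-main} applies to every
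finite-dimensional maximal monotone inclusion when a call is a resolvent step.

\medskip\noindent
{\bf(c)} The lower bounds concern the class of problems, not each of its members. For semialgebraic data,
as in \eqref{NLS}, the equation is smooth and nonsingular near its solution for almost every $\delta$, and
Newton's method converges quadratically from close enough. The bound \eqref{headline} is global and uses
no such structure. Nonconvex problems are not covered.
\end{remark}

%=====================================================================
\section*{Appendix A}

This part contains three lemmas and the proof of Proposition \ref{prop-upper}. Put
\[
  \beta=\theta\nu^{-16}.
\]
Since $c_0$ in \eqref{nu} is large, each fixed multiple of $d$ or $\ln(1/\theta)$ that occurs below is at
most $\nu$, and each fixed power of $2^dL\nu/\theta$ that occurs is at most $1/\tau$. We use this without
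comment. Note also that $N\le L$.

We call $\oz$ \emph{regular at level $j$} if there are a symmetric matrix $S$ with
$\tau^2I\preceq S\preceq I$ and a continuous function $\omega:\R^d\to[0,\tau^{-2}]$ with the following two
properties.
\begin{itemize}
\item[(R1)] For all $y,v\in\R^d$,
\[
  \big|\ip{F(y+v)-F(y)}{v}-\|v\|_S^2\big|\le\|v\|_S^2\int_0^1\omega(y+av)\,da+\tau^{-2}r_{j+1}\|v\|_S .
\]
\item[(R2)] The mean of $\omega$ is at most $\beta$ on the ball $\oz+(1+\frac1d)\tau^4r_j\B$, and on each
ellipsoid $\oz+tS^{-1/2}\B$ with $\tau^{-2}r_{j+1}\le t\le\tau^5r_j$.
\end{itemize}

The first lemma shows that, for most $\delta$, the solution is regular at most levels.

\begin{alemma}\label{lem-regular}
There is a Borel set $\mathcal{Z}\subseteq\B$ with $\vol(F(\mathcal{Z}))\le\sqrt\tau$ such that each
$\oz\in\B\setminus\mathcal{Z}$ is regular at all but $4N\nu^{-4}+3\nu^{51}\theta^{-2}$ of the levels
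$0,\ldots,N-1$.
\end{alemma}
\begin{proof}
The area formula \cite{EG} gives $\vol(F(\mathcal{Z}))\le\int_{\mathcal{Z}}|\det DF|$. If $\det DF=0$
almost everywhere, take $\mathcal{Z}=\B$. Assume that this is not so. By \eqref{firm},
$\|DF\,v\|^2\le\ip{DF\,v}{v}$ for all $v$. Hence $\|DF\|\le1$, $0\preceq\sym DF\preceq I$, and, bounding
the determinant by the least singular value,
\begin{equation}\label{det}
  |\det DF|\le\lambda_{\min}(\sym DF)^{1/2}\le\chi(\sym DF),\qquad\chi(S):=(\det S)^{1/(2d)} .
\end{equation}
Both $\lambda_{\min}^{1/2}$ and $\chi$ are concave on the positive semidefinite cone.

\medskip\noindent
{\bf Step 1: a matrix martingale.} Let $g_0,\ldots,g_N$ be independent standard Gaussian vectors, and put
\[
  Z_0=0,\qquad Z_{j+1}=Z_j+(r_j^2-r_{j+1}^2)^{1/2}g_j\quad(j<N),\qquad Z=Z_N+r_Ng_N .
\]
Let $\cF_j$ be generated by $Z_0,\ldots,Z_j$. Then $Z$ is standard Gaussian, and $Z-Z_j$ is independent of
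$\cF_j$ with covariance $r_j^2I$. With $F_r(y)=\E F(y+rg_0)$, the matrices
\[
  S_j:=\sym DF_{r_j}(Z_j)=\E[\sym DF(Z)\mid\cF_j]
\]
form a martingale with $0\prec S_j\preceq I$. Put $Y_j=S_j^{-1/2}S_{j+1}S_j^{-1/2}$ and
$\Delta_j=1-\E[\chi(Y_j)\mid\cF_j]$. We have $\E[Y_j\mid\cF_j]=I$, and
$\chi(Y_j)\le\frac1d{\rm tr}\,Y_j^{1/2}$ by the arithmetic-geometric mean inequality. Therefore
\[
  \E\big[\|Y_j^{1/2}-I\|_F^2\mid\cF_j\big]\le2d\Delta_j,\qquad
  \E\big[\|Y_j^{1/2}+I\|_F^2\mid\cF_j\big]\le4d,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{hell}
  \E\big[\|Y_j-I\|\mid\cF_j\big]\le3d\sqrt{\Delta_j}.
\end{equation}
Since $\chi(S_{j+1})=\chi(S_j)\chi(Y_j)$ and $(1-\Delta)e^\Delta\le1$, the sequence
$\chi(S_j)\exp(\sum_{i<j}\Delta_i)$ is a supermartingale. Its initial value is at most $1$.

\medskip\noindent
{\bf Step 2: one level.} On the event $\{S_j\succeq\tau^2I\}\in\cF_j$ define
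\[
  \omega_j(y)=\big\|S_j^{-1/2}\sym DF_{r_{j+1}}(y)\,S_j^{-1/2}-I\big\|\in[0,\tau^{-2}].
\]
Then (R1) holds with $(S_j,\omega_j)$. To see this, integrate $DF_{r_{j+1}}$ along the segment from $y$ to
$y+v$, and use $\sup\|F-F_{r_{j+1}}\|\le\sqrt d\,r_{j+1}$ and $\|v\|\le\|v\|_{S_j}/\tau$.

We have $\omega_j(Z_{j+1})=\|Y_j-I\|$. Given $\cF_j$, the vector $Z_{j+1}$ is Gaussian with covariance at
least $\frac14r_j^2I$, so a translation by $v$ changes its law by at most $\|v\|/r_j$ in total variation.
By \eqref{hell},
\begin{equation}\label{shift}
  \E[\omega_j(Z_{j+1}+v)\mid\cF_j]\le3d\sqrt{\Delta_j}+4\tau^2\qquad\text{if }\|v\|\le4\tau^4r_j .
\end{equation}
Let $\mathcal{V}_j$ consist of the ball $(1+\frac1d)^2\tau^4r_j\B$ and of the ellipsoids $tS_j^{-1/2}\B$
with $t=(1+\frac1d)^i\tau^{-2}r_{j+1}\le4\tau^5r_j$, $i=0,1,\ldots$. These sets are determined by $\cF_j$
and lie in $4\tau^4r_j\B$. There are at most $\nu^6$ of them, because the values of $t$ span a ratio of at
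most $4\tau^{-7}\theta^{-T}\le\exp(\nu^5)$. Let $B_j\in\cF_{j+1}$ be the event that $S_j\succeq\tau^2I$
and the mean of $\omega_j$ on $Z_{j+1}+V$ exceeds $\beta/8$ for some $V\in\mathcal{V}_j$. By \eqref{shift}
and Markov's inequality,
\begin{equation}\label{pj}
  p_j:=\PP(B_j\mid\cF_j)\le\frac{8\nu^6}{\beta}\big(3d\sqrt{\Delta_j}+4\tau^2\big)
  \le\frac{\nu^{23}}{\theta}\sqrt{\Delta_j}+\nu^{-4}\le\frac{\nu^{50}}{\theta^2}\Delta_j+2\nu^{-4}.
\end{equation}
Suppose that $S_j\succeq\tau^2I$, that $B_j$ does not occur, and that $\|Z-Z_{j+1}\|\le\nu r_{j+1}$. Then
each set in (R2), taken with $\oz=Z$ and $S=S_j$, lies in some $Z_{j+1}+V$ whose volume is larger by a
factor of at most $(1+\frac1d)^{2d}<8$. Hence $Z$ is regular at level $j$.

\medskip\noindent
{\bf Step 3: all levels.} Consider the following events, in which $j$ runs over $0,\ldots,N-1$:
\begin{align*}
  \Omega_1&=\{\lambda_{\min}(S_j)<\tau^2\text{ for some }j\}, &
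  \Omega_2&=\{\textstyle\sum_j\Delta_j>\nu\},\\
  \Omega_3&=\{\textstyle\sum_j\mathbf{1}_{B_j}>2\sum_jp_j+\nu\}, &
  \Omega_4&=\{\|Z-Z_{j+1}\|>\nu r_{j+1}\text{ for some }j\}.
\end{align*}
We bound $\kappa_i:=\E[\,|\det DF(Z)|\,\mathbf{1}_{\Omega_i}]$. Splitting $\Omega_1$ according to the
first such $j$, and using \eqref{det} and Jensen's inequality given $\cF_j$, we get $\kappa_1\le\tau$.
In the same way $\kappa_2\le\E[\chi(S_N)\mathbf{1}_{\Omega_2}]$, which is at most $e^{-\nu}=\tau$ by the
supermartingale of Step 1. Since $1+(e-1)p\le e^{2p}$, the sequence
$\exp\big(\sum_{i<j}(\mathbf{1}_{B_i}-2p_i)\big)$ is a supermartingale, so
$\kappa_3\le\PP(\Omega_3)\le\tau$. Finally $\kappa_4\le\PP(\Omega_4)\le N2^{d/2}e^{-\nu^2/4}\le N\tau$.

Outside $\Omega_1\cup\cdots\cup\Omega_4$, Step 2 and \eqref{pj} show that the number of levels at which $Z$
is not regular is at most $2(\nu^{51}\theta^{-2}+2N\nu^{-4})+\nu$. Let $\mathcal{Z}$ be the set of
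$z\in\B$ for which this union has probability one under the Gaussian conditional law given $Z=z$.
Regularity is a property of the point alone, so every point of $\B\setminus\mathcal{Z}$ has the asserted
property. The density of $Z$ is at least $(2\pi)^{-d/2}e^{-1/2}$ on $\B$. Hence
\[
  \int_{\mathcal{Z}}|\det DF|\le(2\pi)^{d/2}e^{1/2}(\kappa_1+\cdots+\kappa_4)
  \le(2\pi)^{d/2}e^{1/2}(N+3)\tau\le\sqrt\tau .\qedhere
\]
\end{proof}

Regularity refers only to the symmetric part of the Jacobian. The next lemma recovers the skew part.
Let $F(\oz)=\delta$, let $\oz$ be regular at level $j$, and introduce the coordinates
\begin{equation}\label{coord}
  x=S^{1/2}(y-\oz),\qquad\widehat H(x)=S^{-1/2}H(y).
\end{equation}

\begin{alemma}\label{lem-korn}
There is a matrix $J_0$ with $\|J_0^{-1}\|\le1$ such that, for every
$t\in\mathcal{I}:=[\tau^{-8}r_{j+1},\tau^5r_j]$, the mean of $\|\widehat H(x)-J_0x\|$ on $t\B$ is at most
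$\nu^7\beta t$.
\end{alemma}
\begin{proof}
Put $u(x)=\widehat H(x)-x$, so that $u(0)=0$. Let $t\in\mathcal{I}$ and $0\le t'\le t$. Let $X,X',U$ be
independent and uniform on $t\B$, $t'\B$ and $[0,1]$, and let $\xi=UX+(1-U)X'$. Given $U$, the density of
$\xi$ is rotation invariant and log-concave, hence radially nonincreasing. So the law of $\xi$ is a mixture
of uniform laws on balls $\rho\B$ with $\rho\le t$. The radii $\rho<\tau^6t$ have total weight at most
\[
  \PP(\|\xi\|\le\tau^6t)\le\PP(U\le\tau^3)+\tau^{3d}\le2\tau^3 ,
\]
and (R2) applies to all other radii. Thus $\E\,\omega(\oz+S^{-1/2}\xi)\le\beta+2\tau\le2\beta$, and (R1)
gives
\begin{equation}\label{strain}
  \E\big|\ip{u(X)-u(X')}{X-X'}\big|\le8\beta t^2+2\tau^6t^2\le9\beta t^2 .
\end{equation}
Now let $t,t'\in\mathcal{I}$ with $t/2\le t'\le t$. Applying \eqref{strain} to the pairs of radii $(t,t')$,
$(t,0)$ and $(t',0)$, we obtain
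\[
  \E\big|\ip{u(X)}{X'}+\ip{u(X')}{X}\big|\le27\beta t^2 .
\]
Recall that $\E XX^{\mathbb{T}}=\frac{t^2}{d+2}I$, and put $M_t=\frac{d+2}{t^2}\E[u(X)X^{\mathbb{T}}]$.
Then
\[
  u(X)+M_{t'}^{\mathbb{T}}X=\frac{d+2}{t'^2}\,\E\big[X'\big(\ip{u(X)}{X'}+\ip{u(X')}{X}\big)\mid X\big],
\]
and so
\begin{equation}\label{affine}
  \E\|u(X)+M_{t'}^{\mathbb{T}}X\|\le54(d+2)\beta t .
\end{equation}
Since $M_t+M_{t'}^{\mathbb{T}}=\frac{d+2}{t^2}\E[(u(X)+M_{t'}^{\mathbb{T}}X)X^{\mathbb{T}}]$, it follows
that $\|M_t+M_{t'}^{\mathbb{T}}\|\le54(d+2)^2\beta$. Combining this with the case $t'=t$ yields
\[
  \|\sym M_t\|\le27(d+2)^2\beta,\qquad\|M_t-M_{t'}\|\le108(d+2)^2\beta .
\]
Let $\Gamma$ be the skew part of $M_t$ at the right endpoint of $\mathcal{I}$. The endpoints of
$\mathcal{I}$ have ratio $\tau^{-1}\theta^{-T}\le\exp(\nu^5)$, so every $t\in\mathcal{I}$ is reached in at
most $2\nu^5$ steps of ratio at most $2$. Hence
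$\|M_t^{\mathbb{T}}+\Gamma\|\le(27+216\nu^5)(d+2)^2\beta$ on $\mathcal{I}$. Together with \eqref{affine}
for $t'=t$, this gives $\E\|u(X)-\Gamma X\|\le\nu^7\beta t$. Take $J_0=I+\Gamma$. As $\Gamma$ is skew,
$\|J_0x\|\ge\|x\|$ for all $x$.
\end{proof}

We can now follow a phase at a regular level.

\begin{alemma}\label{lem-phase}
Let $F(\oz)=\delta$, let $\oz$ be regular at level $j$, and let $\|z_j-\oz\|\le\tau^7r_j$. Then, with
probability at least $1-\nu^{-4}$ over the draws of phase $j$, Steps 1--3 are completed and
$\|\zeta_T-\oz\|\le\tau^{-9}r_{j+1}$.
\end{alemma}
\begin{proof}
Each expectation below is conditional on the earlier draws.

\medskip\noindent
{\bf The metric.} Consider a round of Step 1 that starts with $P\succeq S$, as the first one does. For
$\|e\|\le2$, the vector $v=t_0P^{-1/2}e$ satisfies $\|v\|_S\le2t_0$ and $\|v\|\le2\tau^5r_j$. For
$a\in[0,1]$, the point $y+av$ is thus uniform on a ball of radius $\tau^4r_j$ inside the ball of (R2), and
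$\E\,\omega(y+av)\le(1+\frac1d)^d\beta$. By (R1),
\[
  \E\big|q(e)-\ip{P^{-1/2}SP^{-1/2}e}{e}\big|\le4(1+\tfrac1d)^d\beta+2\tau^6\le12\beta .
\]
Hence $\E\|E-P^{-1/2}SP^{-1/2}\|\le6d^2\beta$. Except with probability $192d^3\beta$ this norm is at most
$\frac1{32d}$, and then the new matrix $P_+$ satisfies $S\preceq P_+\preceq S+\frac1{16d}P$. Therefore,
except with probability $192\nu d^3\beta$, Step 1 ends with
\[
  S\preceq P\preceq\big(1-\tfrac1{16d}\big)^{-1}S+(16d)^{-\nu}I\preceq\big(1+\tfrac1{4d}\big)S ,
\]
where we used $I\preceq e^{2\nu}S$. In that case $O:=S^{1/2}P^{-1/2}$ has its singular values in
$[(1+\frac1{4d})^{-1/2},1]$.

Suppose that $0\le i<T$, that $\|c\|\le t_i/d$, and that $x$ is uniform on $c+t_iO\B$. This ellipsoid lies
in the ball of radius $(1+\frac1d)t_i\in\mathcal{I}$ and fills at least $e^{-9/8}>\frac14$ of it. By
Lemma \ref{lem-korn},
\begin{equation}\label{sample}
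  \|x\|\le2t_i\qquad\text{and}\qquad\E\|\widehat H(x)-J_0x\|\le8\nu^7\beta t_i .
\end{equation}

\noindent
{\bf The Jacobian.} Put $x_i=S^{1/2}(\zeta_i-\oz)$ and $\widehat J=S^{-1/2}JS^{-1/2}$. We have
$\|x_0\|\le\tau t_0\le t_0/(2d)$. In the coordinates \eqref{coord}, estimate \eqref{sample} with $i=0$
applies to both $y$ and $y+v_a$ of Step 2. Hence $\E\|(\widehat J-J_0)Oe_a\|\le32d\nu^7\beta$ for each
$a$, and $\E\|\widehat J-J_0\|\le64d^2\nu^7\beta$. Except with probability $1024d^3\nu^7\beta/\theta$,
\[
  \|\widehat J-J_0\|\le\frac\theta{16d},\qquad\text{and consequently}\qquad\|\widehat J^{-1}\|\le2 .
\]

\noindent
{\bf The chord steps.} Suppose that $\|x_i\|\le t_i/(2d)$, and let $x$ correspond to the point $y$ drawn in
Step 3. Then
\[
  x_{i+1}=x-\widehat J^{-1}\widehat H(x)
  =\widehat J^{-1}\big[(\widehat J-J_0)x-(\widehat H(x)-J_0x)\big].
\]
By \eqref{sample}, $\|\widehat H(x)-J_0x\|\le\theta t_i/(8d)$ except with probability
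$64d\nu^7\beta/\theta$. In that case
\[
  \|x_{i+1}\|\le2\Big(\frac{\theta t_i}{8d}+\frac{\theta t_i}{8d}\Big)=\frac{t_{i+1}}{2d}.
\]
The exceptional probabilities add up to at most
\[
  \big(192\nu d^3+1024d^3\nu^7+64d\nu^7T\big)\beta/\theta\le\nu^{12}\beta/\theta=\nu^{-4}.
\]
If no exception occurs, then $\|\zeta_T-\oz\|\le\|x_T\|/\tau\le t_T/\tau=\tau^{-9}r_{j+1}$.
\end{proof}

\noindent
{\bf\large The proof of Proposition \ref{prop-upper}.}
Let $\delta=F(\oz)$ with $\oz\in\B$. If no run of $\ELL$ fails, then
$\|H(z_N)\|\le\tau^8r_N\le\tau^8e^{-L}$. Otherwise the final run succeeds by Lemma \ref{lem-ell}. So the
residual of the output is at most $e^{-L}$.

Computing $z_0$ takes at most $\nu^3$ calls. A phase takes at most $T+2\nu^3$ calls apart from its run of
$\ELL$. In that run $\rho/\eta\le\tau^7r_j/(\tau^8r_{j+1})=\tau^{-15}\theta^{-T}$, so by \eqref{ellcost}
it takes at most $\nu^7$ calls. Including a possible final run, the total is at most $3\nu^7L$.

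Let $\mathcal{E}$ be the union of $F(\mathcal{Z})$ and the set in Lemma \ref{lem-eb}. Then
$\vol(\mathcal{E})\le(1+2\cdot36^d)\sqrt\tau\le e^{-\nu/4}$. Fix $\delta\notin\mathcal{E}$. By \eqref{EB},
$\oz$ is the only solution, and $\|z-\oz\|\le\|H(z)\|/\tau$ whenever $\|H(z)\|<\tau$. Hence no run of
$\ELL$ fails, and $\|z_j-\oz\|\le\tau^7r_j$ for all $j$. In particular $\|z_N-\oz\|\le e^{-L}$.

Call phase $j$ \emph{fast} if Steps 1--3 are completed and $\|\zeta_T-\oz\|\le\tau^{-9}r_{j+1}$. In a fast
phase $\rho/\eta\le\tau^{-18}$, so the run of $\ELL$ takes at most $\nu^3$ calls. By
Lemmas \ref{lem-regular} and \ref{lem-phase}, the expected number of phases that are not fast is at most
$5N\nu^{-4}+3\nu^{51}\theta^{-2}$. The expected number of calls is therefore at most
\[
  \nu^3+N(T+3\nu^3)+\nu^7\big(5N\nu^{-4}+3\nu^{51}\theta^{-2}\big)
  =\nu^3+\Big(1+\frac8\nu\Big)NT+\frac{3\nu^{58}}{\theta^2}.
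\]
Since $NT\le L/\ln(1/\theta)+\nu^4$, this gives \eqref{tradeoff}.\hfill$\Box$

%=====================================================================
\section*{Appendix B}

\noindent
{\bf\large The proof of Proposition \ref{prop-lower}.}
We construct a random $\varphi\in\mathcal{S}$, independent of $\delta$, on which every algorithm succeeds
with probability $o(1)$ as $L\to\infty$, uniformly in the algorithm. Averaging then gives the claim.
For a large integer $N$ put
\[
  \alpha=\frac1{\ln N},\qquad\gamma=\frac{\alpha}{\sqrt N},\qquad b=\big\lceil\alpha^{-3}\sqrt N\,\big\rceil .
\]
Take the largest $N$ with $b^{-N-1}\ge4e^{-L}$. Since $\ln b\sim\frac12\ln N$, we have $N\sim2L/\ln L$.

\medskip\noindent
{\bf Step 1: the function.} Let $\psi(t)=c\,t^2(1-t)^2(1-2t)$ on $[0,1]$ and $\psi=0$ elsewhere, with
$c>0$ such that $|\psi'|,|\psi''|\le1$ on $(0,1)$. Then $\psi\in C^1(\R)$ and $\int\psi=0$. The
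\emph{cells of level $j$} are the intervals $I=(ib^{-j},(i+1)b^{-j})\subseteq(0,1)$. Put
$\psi_I(z)=|I|\,\psi((z-\inf I)/|I|)$, and let the $\xi_I$ be independent and uniform on $[-1,1]$.
Set $F_0(z)=z/2$. Call a cell $I$ of level $j<N$ \emph{active} if $|F_j'-\frac12|\le\frac18$ on $I$, and
define
\[
  F_{j+1}=F_j+\gamma\sum_{I\text{ active of level }j}\xi_I\psi_I,\qquad\varphi(z)=\int_0^zF_N .
\]
By induction $|F_j'-\frac12|\le\frac14$, so $\varphi\in\mathcal{S}$. Because $\int\psi_I=0$, the values of
$\varphi,\varphi',\varphi''$ outside a cell $I$ do not depend on the $\xi_{I'}$ with $I'\subseteq I$.

Let $\oz=F_N^{-1}(\delta)$, and for $j\le N$ let $I_j$ be the cell of level $j$ that contains $\oz$, which
exists almost surely. As $F_N=F_j$ at the endpoints of the cells of level $j$, the cell $I_j$ is
characterized by $\delta\in F_j(I_j)$. Thus $I_j$ and its activity are determined by $\delta$ and the
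$\xi_I$ of levels below $j$.

\medskip\noindent
{\bf Step 2: three rare events.} Given all $\xi_I$, the point $\oz$ has density $2F_N'\le\frac32$ on
$[0,1]$. So an event concerning $\oz$ and the $\xi_I$ has at most $\frac32$ times the probability that it
would have if $\oz$ were uniform and independent of them. We apply this three times.
\begin{itemize}
\item[(i)] For fixed $z$, the sequence $F_j'(z)-\frac12$ is a martingale with increments at most $\gamma$.
By Kolmogorov's inequality it leaves $[-\frac1{16},\frac1{16}]$ with probability at most
$256N\gamma^2=256\alpha^2$. The oscillation of $F_j'$ on a cell of level $j$ is at most
$\gamma\sum_{i<j}b^{i-j}\le\frac1{16}$. Hence $I_0,\ldots,I_{N-1}$ are all active with probability $1-o(1)$.
\item[(ii)] Call level $j$ \emph{flat} if $|\psi_{I_j}(\oz)|<2\alpha|I_j|$. This has probability at most
$\frac32\vol\{t\in[0,1]:|\psi(t)|<2\alpha\}=o(1)$.
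\item[(iii)] The point $\oz$ is within $|I_N|/b$ of an endpoint of $I_N$ with probability at most $3/b$.
\end{itemize}

\noindent
{\bf Step 3: few levels are skipped.} Count the output as one more query. Let $y_j$ be the first query in
$I_j$, if there is one. Call level $j<N$ \emph{skipped} if $y_j$ exists and lies in $I_{j+1}$.

Condition on $\delta$, on the randomness of the algorithm, on the $\xi_I$ of levels below $j$, and then on
all $\xi_I$ with $I\not\subseteq I_j$. This fixes $F_j$, $I_j$ and all answers outside $I_j$, hence also
the existence and the value of $y_j$. The variable $\xi_{I_j}$ is still uniform. Suppose that $I_j$ is
active and that level $j$ is skipped and not flat. Then $|y_j-\oz|\le|I_j|/b\le\alpha|I_j|$ and
$\delta\in F_{j+1}(I_{j+1})$, so
\[
  |\psi_{I_j}(y_j)|\ge\alpha|I_j|\qquad\text{and}\qquad
  \big|F_j(y_j)+\gamma\,\xi_{I_j}\psi_{I_j}(y_j)-\delta\big|\le|I_j|/b .
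\]
These inequalities confine $\xi_{I_j}$ to a fixed interval of length at most
$2/(b\gamma\alpha)\le2\alpha$, which has probability at most $\alpha$. Together with (i) and (ii), this
shows that the expected number of skipped levels is $o(N)$.

\medskip\noindent
{\bf Step 4: conclusion.} If $|\varphi'(z)-\delta|\le e^{-L}$, then $|z-\oz|\le4e^{-L}\le|I_N|/b$. Unless
the event in (iii) occurs, the output then lies in $I_N$, and all $y_j$ exist. For each level $j$ that is
not skipped we have $y_j\in I_j\setminus I_{j+1}$, so these queries are distinct. There are at most
$1+sL/\ln L=(\frac s2+o(1))N$ queries. Success therefore requires the event in (iii), or at least
$(1-\frac s2-o(1))N$ skipped levels. By Step 3 and Markov's inequality, this has probability
$o(1)$.\hfill$\Box$

%=====================================================================
\end{document}
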